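# A SHORT CONVERGENCE PROOF FOR A MODIFIED INVERSE-FREE DYNAMICAL SYSTEM FOR ABSOLUTE VALUE EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, He, Chen and Ju (J. Nonlinear Var. Anal. 7 (2023), 909-923) studied an inverse-free dynamical system for absolute value equations whose coefficient matrix has least singular value greater than one. Under the same assumption, we derive their global, sublinear and exponential convergence results from one Cauchy-Schwarz estimate. Global convergence holds for all real exponents in the system, a sublinear rate holds whenever one exponent is positive, and an optimal exponential rate is obtained when both are zero. The explicit constant printed in one of their sublinear estimates is incorrect in general. We give a counterexample and prove that estimate with a corrected constant.

**Keywords.** Absolute value equations; Inverse-free dynamical system; Global convergence; Sublinear convergence; Exponential convergence.

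## 1. Introduction

Given $A\in\mathbb R^{m\times m}$ and $b\in\mathbb R^m$, the absolute value equation (AVE) asks for $y\in\mathbb R^m$ with

$$\Lambda(y):=Ay-|y|-b=0, \tag{1.1}$$

where $|y|$ is taken entrywise. Mangasarian and Meyer [1] related (1.1) to linear complementarity problems and proved unique solvability when the least singular value $\sigma$ of $A$ exceeds one. We work under this condition throughout.

Besides discrete solvers, such as generalized Newton [2] and SOR-like [3] iterations, continuous-time solvers have been developed. Chen et al. [4] introduced the flow along $-A^\top\Lambda(y)$, which requires no matrix inversion. Han, He, Chen and Ju [5] multiplied this field by a scalar gain built from two powers of norms of the residual. Their main results [5, Theorems 4.1-4.4] assert stability and global convergence, with sublinear or exponential rates depending on the exponents. Fixed-time variants appear in [6, 7, 8], and rescalings of general exponentially stable systems are studied in [9].

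Write $y^*$ for the solution of (1.1). The analysis in [5] starts from the inequality

$$\langle y-y^*,A^\top\Lambda(y)\rangle\ge\tfrac12\|\Lambda(y)\|^2 \tag{1.2}$$

of [4]. It uses LaSalle's principle for convergence and a global error bound for the rates. Both (1.2) and the error bound come from a complementarity reformulation and a projection inequality. The simplest related argument we know is that of Li et al. [8]. They prove both estimates directly from the nonexpansiveness of $|\cdot|$, combine them into a Lyapunov inequality with two powers, and apply a fixed-time stability lemma. This yields fixed-time convergence, also for generalized AVEs, in the case of Euclidean norms with one exponent in $(-1,0)$ and the other positive.

We take the same starting point as [8], but dispense with (1.2). That inequality measures progress by the residual, which must then be converted back into the error. One application of the Cauchy-Schwarz inequality measures progress by the error itself: if $g$ is the gain and $r=\|y-y^*\|$, then

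$$\dot r\le-\sigma(\sigma-1)\,g(y)\,r .$$

Each of the four theorems now reduces to a lower bound on $g$. Three of them need no error bound, and the bound needed for the fourth comes from the same Cauchy-Schwarz estimate. No invariance principle or stability theorem is used.

We recover all the conclusions of [5, Theorems 4.1-4.4] except the printed value of the constant $\gamma$ in [5, Theorem 4.3], which is false in general (Example 5.2). Our Theorem 4.3 proves the same inequality, with the same exponent, for a corrected $\gamma$ that is independent of the initial point.

Section 2 fixes the setting. Section 3 proves the basic estimate, and Section 4 deduces the convergence theorems. Section 5 contains two examples, and Section 6 concludes.

## 2. Preliminaries

**2.1. Notations.** The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $E$ is the identity matrix. For $p>0$, put $\|x\|_p=(\sum_i|x_i|^p)^{1/p}$ and $c_p=\min\{1,m^{1/p-1/2}\}$. We use the standard inequalities

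$$\big\||x|-|z|\big\|\le\|x-z\|,\qquad \|x\|_p\ge c_p\|x\|,\qquad \|x\|_q\le\|x\|_p\quad(0<p\le q). \tag{2.1}$$

**2.2. Problem formulation.** The following hypothesis, which is that of [5], is in force throughout.

**Assumption 2.1.** $\sigma:=\sigma_{\min}(A)>1$.

By (2.1), the map $y\mapsto A^{-1}(|y|+b)$ is a contraction with factor $1/\sigma$. This gives the known fact [1] that (1.1) has exactly one solution $y^*$. We set

$$k:=\sigma(\sigma-1)>0 .$$

**2.3. Definitions.** The vector field below may be discontinuous at $y^*$ when an exponent is at most $-1$, so we specify the notion of solution. Let $t_0\ge0$, and let $F$ be continuous on $\mathbb R^m\setminus\{y^*\}$.

**Definition 2.1.** A *trajectory* of $\dot y=F(y)$ is a continuous map $y:[t_0,\infty)\to\mathbb R^m$ that is differentiable and satisfies the equation at every $t$ with $y(t)\ne y^*$.

In particular, every classical solution on $[t_0,\infty)$ is a trajectory. Along a trajectory we write $r(t)=\|y(t)-y^*\|$ and $r_0=r(t_0)$.

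## 3. Inverse-Free Dynamical System

We begin with the estimate on which the convergence analysis rests.

**Lemma 3.1.** *Under Assumption 2.1, every $y\in\mathbb R^m$ satisfies*

$$\langle y-y^*,A^\top\Lambda(y)\rangle\ge k\|y-y^*\|^2 \tag{3.1}$$

*and*

$$\|\Lambda(y)\|\ge(\sigma-1)\|y-y^*\|. \tag{3.2}$$

*Proof.* Let $e=y-y^*$, which we may assume is nonzero. Since $\Lambda(y)=Ae-(|y|-|y^*|)$, the Cauchy-Schwarz inequality and (2.1) give

$$\langle Ae,\Lambda(y)\rangle\ge\|Ae\|\big(\|Ae\|-\|e\|\big)\ge(\sigma-1)\|Ae\|\,\|e\| .$$

The right side is at least $k\|e\|^2$, which proves (3.1). The left side is at most $\|Ae\|\,\|\Lambda(y)\|$, which proves (3.2). □

**Remark 3.1.** Inequality (3.2) is known; see [7], [8, Theorem 2.2] and [10, Corollary 3.18]. The decomposition of $\Lambda$ is the one used in [8]. Inequality (3.1) can also be extracted from the proof of [8, Theorem 2.1], by keeping a term that is discarded there and applying (3.2).

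The inverse-free dynamical system (IFDS) of [5] is

$$\dot y=-g(y)A^\top\Lambda(y),\qquad g(y)=h\big[\alpha\|\Lambda(y)\|_p^\mu+\beta\|\Lambda(y)\|_q^\nu\big], \tag{3.3}$$

where $h,\alpha,\beta,p,q>0$ and $\mu,\nu\in\mathbb R$. The field is defined to be zero at $y^*$. Away from $y^*$ the gain $g$ is continuous and positive, so (3.1) shows that $y^*$ is the only equilibrium. The system is unchanged when $(\alpha,\mu,p)$ and $(\beta,\nu,q)$ are interchanged.

**Lemma 3.2.** *Under Assumption 2.1, the error $r$ is nonincreasing along every trajectory of (3.3), and*

$$\dot r\le-k\,g(y)\,r\qquad\text{wherever } r>0. \tag{3.4}$$

*If $g(y(t))\ge g_0$ for a constant $g_0$ whenever $r(t)>0$, then*

$$r(t)\le r_0\exp\big(-kg_0(t-t_0)\big),\qquad t\ge t_0. \tag{3.5}$$

*Proof.* Where $r>0$, (3.1) gives $r\dot r=\langle y-y^*,\dot y\rangle\le-kg(y)r^2$. Thus the continuous function $r$ decreases on every interval on which it is positive. It therefore cannot leave the value zero, and is nonincreasing. If $r(t)>0$, integrating $(\log r)'\le-kg_0$ over $[t_0,t]$ gives (3.5). If $r(t)=0$, (3.5) is trivial. □

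## 4. Main Results

We first record that trajectories exist and are unique, by the classical device of changing time (see, e.g., [11]). The convergence proofs apply to any trajectory and do not use this lemma.

**Lemma 4.1.** *Under Assumption 2.1, IFDS (3.3) has exactly one trajectory from each initial point $y_0$.*

*Proof.* If $y_0=y^*$, the constant trajectory is the only one by Lemma 3.2. Otherwise, let $z$ solve the globally Lipschitz problem $z'=-A^\top\Lambda(z)$, $z(0)=y_0$. By uniqueness for this equation, $z$ never equals $y^*$. By (3.5) with $g\equiv1$, it tends to $y^*$. Put

$$T(s)=t_0+\int_0^s\frac{d\tau}{g(z(\tau))}.$$

Then $z\circ T^{-1}$, continued by $y^*$ from time $T(\infty)$ on if $T(\infty)<\infty$, is a trajectory.

Conversely, until it reaches $y^*$, any trajectory from $y_0$ solves the problem for $z$ in the time variable $s=\int_{t_0}^tg(y(\tau))\,d\tau$. Hence $y(t)=z(s)$ and $dt/ds=1/g(z(s))$, so $t=T(s)$. Once at $y^*$, the trajectory stays there by Lemma 3.2. □

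From now on $y$ is a trajectory of (3.3), and we exclude the trivial case $r_0=0$. The four theorems are numbered as their counterparts in [5].

**Theorem 4.1.** *Under Assumption 2.1, for all $\mu,\nu\in\mathbb R$, the equilibrium $y^*$ is Lyapunov stable and every trajectory converges to it.*

*Proof.* Stability follows from $r(t)\le r_0$. If the nonincreasing function $r$ had a limit $\varepsilon>0$, the trajectory would stay in the compact shell $\{x:\varepsilon\le\|x-y^*\|\le r_0\}$. There $g$ has a positive minimum, so (3.5) would force $r(t)\to0$, a contradiction. □

A positive exponent gives a sublinear rate, with no restriction on the other exponent or on $p,q>0$.

**Theorem 4.2.** *Under Assumption 2.1, let $\mu>0$ and $a=kh\alpha\,(c_p(\sigma-1))^\mu$. Then*

$$r(t)\le\big(r_0^{-\mu}+\mu a(t-t_0)\big)^{-1/\mu},\qquad t\ge t_0.$$

*In particular, $r(t)=O(t^{-1/\mu})$. If $\nu>0$, the same holds with $(\beta,\nu,q)$ in place of $(\alpha,\mu,p)$.*

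*Proof.* We may assume $r(t)>0$. By (2.1) and (3.2), $kg(y)\ge ar^\mu$ on $[t_0,t]$. Hence (3.4) gives

$$(r^{-\mu})'=-\mu r^{-\mu-1}\dot r\ge\mu a .$$

Integrate over $[t_0,t]$. The case $\nu>0$ is symmetric. □

The next theorem treats exponents of opposite signs. Its hypothesis $p\le q$ includes the range $p\le2\le q$ of [5].

**Theorem 4.3.** *Under Assumption 2.1, let $\mu>0>\nu$ and $p\le q$. Put $\lambda=kh\min\{\alpha,\beta\}$ and $\gamma=\max\{t_0,\,1/(\mu\lambda)\}$. Then*

$$r(t)\le r_0\exp\big(-\lambda(t-t_0)\big)\le r_0\Big(\frac{\gamma}{t}\Big)^{1/\mu},\qquad t\ge t_0,\ t>0. \tag{4.1}$$

*If $\nu>0>\mu$ and $q\le p$, the same holds with $\nu$ in place of $\mu$.*

*Proof.* Let $y\ne y^*$. By (2.1), either $\|\Lambda(y)\|_p\ge1$ or $\|\Lambda(y)\|_q<1$. So one of the two powers in $g(y)$ is at least one, and $g(y)\ge h\min\{\alpha,\beta\}$. The first inequality is therefore (3.5). The second follows from

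$$\exp\big(\mu\lambda(t-t_0)\big)\ge1+\frac{t-t_0}{\gamma}\ge\frac t\gamma .$$

The other case is symmetric. □

**Theorem 4.4.** *Under Assumption 2.1, if $\mu=\nu=0$, then $y^*$ is globally exponentially stable:*

$$r(t)\le r_0\exp\big(-kh(\alpha+\beta)(t-t_0)\big),\qquad t\ge t_0 .$$

*Proof.* Apply (3.5) with $g_0=h(\alpha+\beta)$. □

**Remark 4.1.** The constants in [5] are expressed through

$$K=\frac{\kappa_1+\kappa_2}{\sigma^2-1}.$$

Here $\kappa_1$ and $\kappa_2$ are the spectral norms of $A+E$ and $A-E$, each replaced by the spectral radius when $e=y-y^*$ is an eigenvector. In either case, writing $2Ae=(A+E)e+(A-E)e$ gives

$$(\kappa_1+\kappa_2)\|e\|\ge2\|Ae\|\ge\|Ae\|+\|e\|\ge\max\{(\sigma+1)\|e\|,\ \|\Lambda(y)\|\}.$$

Thus $K\ge1/(\sigma-1)$ for $e\ne0$. Together with (3.2), this also recovers both sides of the error bound [5, Lemma 3.1]:

$$\frac{\|\Lambda(y)\|}{\kappa_1+\kappa_2}\le\|e\|\le K\|\Lambda(y)\|.$$

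For the constant gain $g\equiv h$, the proof of [5, Theorem 4.4] yields the decay rate $h/(3K^2)\le h(\sigma-1)^2/3$. Combining (1.2) with (3.2) yields $h(\sigma-1)^2/2$. Theorem 4.4 gives the larger rate $h\sigma(\sigma-1)$.

## 5. Examples

In both examples $m=1$, $A=\sigma>1$, $b=0$, $p=q=2$ and $y(t_0)>0$. Then $y^*=0$ and $r=y$. While $r>0$, system (3.3) reads

$$\dot r=-kh\big[\alpha((\sigma-1)r)^\mu+\beta((\sigma-1)r)^\nu\big]\,r, \tag{5.1}$$

so (3.4) is an equality.

**Example 5.1 (sharpness).** For $\mu=\nu=0$, (5.1) gives equality in Theorem 4.4. Hence no larger rate is valid for all matrices with least singular value $\sigma$. For $\mu=\nu>0$, it gives

$$r(t)=\big(r_0^{-\mu}+\mu kh(\alpha+\beta)(\sigma-1)^\mu(t-t_0)\big)^{-1/\mu}.$$

So the exponent $1/\mu$ in Theorem 4.2 cannot be increased in general.

**Example 5.2 (the constant in [5, Theorem 4.3]).** For $\mu>0>\nu$ and $p\le2\le q$, that theorem states $r(t)\le r_0(\tilde\gamma/t)^{1/\mu}$ with

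$$\tilde\gamma=\frac{2K^{\nu+2}}{h\alpha\mu},$$

a constant independent of $\beta$. Take

$$\sigma=2,\quad h=\alpha=\mu=1,\quad \nu=-\tfrac12,\quad \beta=10^{-3},\quad t_0=0,\quad r_0=10^{-2}.$$

Then $K=4/3$ and $\tilde\gamma=2(4/3)^{3/2}<4$, so the stated bound would give $r(8)<0.005$. However, (5.1) yields

$$-\dot r=2\big(r^2+10^{-3}\sqrt r\big)\le4\cdot10^{-4},$$

whence $r(8)\ge0.0068$. The printed constant therefore fails. By symmetry, so does the one in part (ii) of that theorem.

The printed constant in part (i) does follow from (4.1) when $t_0=0$, $\alpha\le\beta$ and $K\le1$. In that case Remark 4.1 gives $1/k\le K^2\le K^{\nu+2}$, so $\gamma\le\tilde\gamma$.

## 6. Conclusions

When $\sigma_{\min}(A)>1$, the convergence results for IFDS (3.3) follow from the scalar inequality (3.4) and four observations about the gain. It is bounded away from zero on compact shells around $y^*$. It dominates a multiple of a power of the error when an exponent is positive. It is bounded away from zero globally under the hypotheses of Theorem 4.3. It is constant when both exponents vanish. These observations give the four main theorems of [5], with one constant corrected.
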